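# Posterior Covariance Information Criteria for Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive design; inverse probability weighting; predictive model selection; singular statistical models

## Abstract

The posterior covariance information criterion (PCIC) evaluates inverse probability weighted quasi-Bayesian prediction. For independent observations, it is asymptotically unbiased in regular and singular models alike. We ask whether this remains true when the known propensity scores are chosen from earlier outcomes, as in bandit experiments. We show that the bias is $o(n^{-1})$ for all adaptive designs if and only if the limiting quasi-posterior distribution of the log likelihood ratio is Gaussian. Otherwise, one interim change of the propensity scores can produce a bias of order $n^{-1}$, the order of the penalty itself. If such a model is correctly specified, the defect is shared by every criterion that has a penalty of this order and ignores the order of the observations. We then construct a criterion that uses this order. It requires $O(\log n)$ Markov chain Monte Carlo runs, is exactly unbiased for sample size $n-1$ under every design, and has bias $O(n^{-2})$ for sample size $n$. Apart from a term determined by the optimal density, it fluctuates only at order $n^{-1}$.

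## 1 Introduction

Information criteria estimate out-of-sample error by correcting the optimism of the training error (Akaike, 1973; Takeuchi, 1976). Weighted versions have been developed for covariate shift (Shimodaira, 2000) and causal inference (Baba et al., 2017; Baba and Ninomiya, 2021). For Bayesian prediction, the widely applicable information criterion (Watanabe, 2010, 2018) removed the need for a normal approximation of the posterior. Iba and Yano (2021) joined these two lines in PCIC, and later treated general losses (Iba and Yano, 2022). These results concern independent observations.

The causal version of PCIC assumes known propensity scores. A major source of data with known propensity scores is the adaptive experiment, in which the experimenter sets them after seeing earlier outcomes. Weighting still gives unbiased evaluation of a fixed predictor. However, the propensity scores may remain random in the limit, particularly when treatments are tied, and weighted sums then need not be asymptotically normal (Zhang et al., 2020; Hadad et al., 2021). A vanishing treatment effect is also where many structured models become singular.

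For adaptively collected data, there are results on weighted likelihood estimation (Kanamori and Shimodaira, 2003), confidence regions for regular M-estimators (Zhang et al., 2021), and risk bounds for weighted or penalised estimators (Bibaut et al., 2021; Aubert et al., 2024). Farquhar et al. (2021) remove the sampling bias of active learning and distinguish it from the optimism, which their estimators do not remove. To our knowledge, unbiased predictive evaluation of singular models under adaptive designs has not been studied.

This study gives three results.

- Adaptivity restores the distinction between Gaussian and non-Gaussian posteriors. PCIC and weighted leave-one-out cross validation are valid for all designs exactly in the Gaussian case (Theorem 2.1).
- The failure cannot be repaired by higher posterior cumulants or by any other penalty of the usual size that is symmetric in the observations (Theorem 2.2).
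- Posterior covariances computed at a few interim times do repair it (Theorem 2.3).

Section 3 works out two examples, in one of which the PCIC penalty is too large by an arbitrarily large factor. The conditions are in Appendix A and the proofs are in Appendices B–F.

## 2 Posterior Covariance Information Criteria under Adaptive Designs

Units $i=1,\dots,n$ have i.i.d. covariates and potential outcomes $(X_i,Y_i^{(1)},\dots,Y_i^{(H)})$, where $H\ge2$. Unit $i$ receives treatment $J_i=j$ with probability $e_i(j\mid X_i)$, and we observe $O_i=(X_i,J_i,Y_i)$ with $Y_i=Y_i^{(J_i)}$.

Fix $\eta\in(0,1/H)$. A *design* is any rule that chooses the function $e_i\ge\eta$ from $O_1,\dots,O_{i-1}$ and auxiliary randomness. It may depend on $n$. Let $\mathcal F_i$ be generated by $O_1,\dots,O_i$ and the auxiliary randomness, and put
$$w_i=\frac1{e_i(J_i\mid X_i)},\qquad Q\varphi=\sum_{j=1}^H\mathbb E\,\varphi(X_1,j,Y_1^{(j)}).$$
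For every design,
$$\mathbb E[w_i\varphi(O_i)\mid\mathcal F_{i-1}]=Q\varphi,\qquad \mathbb E[w_i^2\varphi(O_i)\mid\mathcal F_{i-1}]=Q[\varphi/e_i].\tag{1}$$

For $o=(x,j,y)$, let $\ell(o,\theta)=\log h(y\mid x,j,\theta)$ be the log likelihood of a model. The quasi-posterior distribution at time $t$ is proportional to $\exp\{\sum_{i\le t}w_i\ell(O_i,\theta)\}\pi(d\theta)$. Denote its expectation, variance and covariance by $\mathrm E_t$, $\mathrm V_t$ and $\mathrm{Cov}_t$. The log predictive density, the population generalisation error and the training error are
$$p_t(o)=\log\mathrm E_t[\exp\ell(o,\theta)],\qquad G_t=-Qp_t,\qquad T_n=-\frac1n\sum_{i=1}^nw_ip_n(O_i).$$
The criterion of Iba and Yano (2021) is
$$\mathrm{PCIC}=T_n+\frac1n\sum_{i=1}^nw_i^2\,\mathrm V_n[\ell(O_i,\theta)].$$
Weighted leave-one-out cross validation (LOOCV) replaces $p_n(O_i)$ in $T_n$ by the log predictive density computed without unit $i$.

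Let $\theta_0$ maximise $Q\ell(\cdot,\theta)$, and put
$$\ell_0=\ell(\cdot,\theta_0),\qquad f(o,\theta)=\ell(o,\theta)-\ell_0(o),\qquad K(\theta)=-Qf(\cdot,\theta).$$
Draw $\theta$ from the distribution proportional to $\exp\{-nK(\theta)\}\pi(d\theta)$. Under the conditions in Appendix A, $\sqrt n f(\cdot,\theta)$ converges in law to a random element $v$ of $L^2(Q)$. We call the model **asymptotically Gaussian** if $v$ is Gaussian. This property depends on the true distribution, but not on the design.

**Example.** A regular model with an interior optimum is asymptotically Gaussian, even if it is misspecified. A correctly specified model is asymptotically Gaussian exactly when $v$ is standard normal on a subspace of dimension $2\lambda$, where $\lambda$ is the real log canonical threshold (Appendix A). Thus the property fails whenever $2\lambda$ is not an integer. It also fails for normal regression with one hidden unit $\theta_1\psi(x;\theta_2)$ and true effect zero, if the features $\psi(\cdot;\theta_2)$ are non-zero and not all proportional. There $\lambda=1/2$, but $v$ does not lie on a line.

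**Theorem 2.1.** *Assume the conditions in Appendix A.*

*(i) If the model is asymptotically Gaussian, then*
$$\sup_{\rm designs}\big|\mathbb E[\mathrm{PCIC}-G_n]\big|=o(n^{-1}).$$

*(ii) Otherwise this supremum has exact order $n^{-1}$. Moreover, there are $c>0$ and two designs, each changing the propensity scores only once, under which $n\mathbb E[\mathrm{PCIC}-G_n]$ converges to $c$ and to $-c$, respectively.*

*Both statements also hold for LOOCV.*

*Remark.* For regular models, (i) is the martingale form of Takeuchi's argument, which uses only second moments. The main content is the converse. The proof of Iba and Yano assumes a Gaussian limit for the weighted empirical process and applies the Stein identity. Part (ii) shows that no non-Gaussian model can dispense with a restriction of this kind.

We next ask whether a different penalty would do. Call $\mathrm{IC}=T_n+b_n/n$ *symmetric* if $b_n$ is a permutation invariant function of the pairs $(O_1,e_1),\dots,(O_n,e_n)$. This allows arbitrary posterior cumulants, arbitrary use of the recorded propensity scores, and any symmetric refitting scheme. Let $\mathbb E_\theta$ denote expectation when $h(\cdot\mid\cdot,\cdot,\theta)$ is the true conditional density, with $G_n$ defined accordingly. Put $\Theta_n=\{\theta:nK(\theta)\le1\}$.

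**Theorem 2.2.** *Assume the conditions in Appendix A. Suppose that $\theta_0$ gives the true conditional density and that the model is not asymptotically Gaussian. Let IC be symmetric, with $\mathbb E_\theta b_n^2\le B_n^2$ for all $\theta\in\Theta_n$ and all designs, where $B_n\ge2$ and $\log B_n=O(\log n)$. Then there is $c>0$ such that, for all large $n$,*
$$\sup_{\theta\in\Theta_n}\ \sup_{\rm designs}\big|\mathbb E_\theta[\mathrm{IC}-G_n]\big|\ge\frac{c}{n\sqrt{\log B_n}}.$$
*Designs with three stages suffice.*

For bounded $B_n$, the worst-case bias is therefore of order $n^{-1}$. Even a penalty with polynomially large variance can gain at most a factor $\sqrt{\log n}$.

We now use the order of the observations. For $t\le s<n$, define
$$\mathrm{FV}(t,s)=-\frac1{n-s}\sum_{l>s}w_l\Big\{p_t(O_l)+\sum_{i>t,\ i\ne l}w_i\,\mathrm{Cov}_t[\ell(O_l,\theta),\ell(O_i,\theta)]\Big\}.$$
This statistic takes the predictor at time $t$, adds a linear response to all later observations, and validates the result after time $s$. It needs only draws from the quasi-posterior at time $t$. By bilinearity of the covariance, its cost per draw is $O(n-t)$.

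Fix $\delta\in(0,1)$ and let
$$n_0=\lfloor(1-\delta)n\rfloor\ge1,\qquad k_*=\lceil\log_2n_0\rceil,\qquad n_k=\lceil2^{-k}n_0\rceil,\qquad t_k=n-n_k.$$
Thus $t_{k_*}=n-1$. The *forward posterior covariance information criterion* is
$$\mathrm{FPCIC}=\mathrm{FV}(t_0,t_0)+\sum_{k=1}^{k_*}\big\{\mathrm{FV}(t_k,t_k)-\mathrm{FV}(t_{k-1},t_k)\big\}.\tag{2}$$
It uses the recorded weights and does not require knowledge of the rule that produced them.

**Theorem 2.3.** *(i) For every design, model and true distribution for which the terms are integrable,*
$$\mathbb E[\mathrm{FPCIC}]=\mathbb E[G_{n-1}].$$
*Under the conditions in Appendix A, the following hold uniformly over designs.*

*(ii) $\mathbb E[\mathrm{FPCIC}-G_n]=O(n^{-2})$. If the sum in (2) is stopped at level $k$, the bias is $O(2^{-k}n^{-1})$.*

*(iii) With $\widehat L=-n_0^{-1}\sum_{i>t_0}w_i\ell_0(O_i)$, we have $\|\mathrm{FPCIC}-\widehat L\|_{L^p}=O(n^{-1})$ for every $p<\infty$.*

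*If the model is correctly specified, (ii) and (iii) are also uniform over true parameters in $\Theta_n$.*

*Remark.* Part (i) alone is easy to achieve, by validating on the last observation. Part (iii) is what makes the criterion usable. The term $\widehat L$ cancels between models with the same optimal density, so their difference in FPCIC has order $n^{-1}$, as does their difference in $G_n$.

*Remark.* The construction combines three existing ideas: forward validation (Hjorth, 1982; Dawid, 1984), posterior covariance as linear response (Giordano et al., 2018; Iba and Yano, 2022), and multilevel telescoping (Giles, 2008). The covariance term makes the levels in (2) decay geometrically.

## 3 Applications

This section works out the failure of PCIC in two experiments. In both, there are two treatments and no covariates. Outcomes are normal with variance one, both true means are zero, and the prior is uniform. Put
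$$x_j=\frac1{\sqrt n}\sum_{i=1}^nw_iY_i1\{J_i=j\},\qquad\gamma_j=\frac1n\sum_{i=1}^n\frac1{e_i(j)}.$$
With the function $F$ specified below, Lemma B.3 gives
$$n\mathbb E[G_n-T_n]=\mathbb E[x\cdot\nabla F(x)]+o(1),\qquad n\mathbb E[\mathrm{PCIC}-T_n]=\mathbb E\sum_j\gamma_j\partial_j^2F(x)+o(1).\tag{3}$$
In both experiments, FPCIC has bias $O(n^{-2})$.

### 3.1 A treatment known to be harmless

Let the mean vector be $(\theta,0)$ with $\theta\in[0,1]$. Up to a constant, $F(x)=x_1^2/2+\log\Phi(x_1)$, where $\Phi$ is the standard normal distribution function and $\phi$ its density. Randomise the first half of the units equally. In the second half, assign treatment 1 with probability $1-\eta$ if its sample mean is positive, and with probability $\eta$ otherwise.

Let $N$ be standard normal and put $F_e(u)=\mathbb EF(u+N/\sqrt{2e})$. The first half contributes an asymptotically standard normal term $u$ to $x_1$. Given $u$, the Stein identity for the second half reduces the difference of the two expressions in (3) to $uF_e'(u)-F_e''(u)$. Since $(uF_e'-F_e'')\phi=-(F_e'\phi)'$, integration over the two half-lines gives
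$$n\mathbb E[\mathrm{PCIC}-G_n]\longrightarrow\phi(0)\,\mathbb E\left[\frac\phi\Phi\Big(\frac N{\sqrt{2\eta}}\Big)-\frac\phi\Phi\Big(\frac N{\sqrt{2(1-\eta)}}\Big)\right].$$
The limit is positive because $\phi/\Phi$ is strictly convex (Sampford, 1953). Thus an ordinary rule favouring the apparently better treatment already biases PCIC.

### 3.2 At most one active treatment

Let the mean vector be $(\theta,0)$ or $(0,\theta)$, with $\theta\in[-1,1]$. Up to a constant,
$$F(x)=\log\{\exp(x_1^2/2)+\exp(x_2^2/2)\}.$$
Put $q=\exp\{x_1^2/2-F(x)\}$. Since $x\cdot\nabla F=qx_1^2+(1-q)x_2^2$, every design satisfies
$$\limsup_n\,n\mathbb E[G_n-T_n]\le2/\eta.$$

Use the propensities $(\eta,1-\eta)$ until time $n/3$. Then use $(1-\eta,\eta)$ until the running sums satisfy $|x_2|\ge|x_1|$, or until time $2n/3$. Randomise equally afterwards. We claim that, for small $\eta$,
$$\liminf_n\,n\mathbb E[\mathrm{PCIC}-T_n]\ge c\,\eta^{-3/2},$$
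where $c$ denotes positive absolute constants.

Imagine the second stage continued to time $2n/3$, and consider the following event.

- At time $n/3$, $\sqrt\eta|x_1|\in(2,3)$ and $\sqrt\eta|x_2|<1$.
- During the second stage, $\sqrt\eta\,x_1$ moves by less than 1, and $\sqrt\eta|x_2|$ exceeds 4 at some time.
- No single increment exceeds $1/2$ in absolute value.

By Donsker's theorem, this event has limiting probability at least $c$. On it, the actual second stage ends with $\sqrt\eta|x_1|\in[1,4]$ and $\big||x_1|-|x_2|\big|\le1$.

The remaining increments of $x_1$ and $x_2$ are asymptotically independent normal variables with variances in $[2/3,4/3]$. Hence, with limiting probability at least $c\sqrt\eta$, the final values satisfy $|x_1^2-x_2^2|\le1$ and $x_1^2\ge1/(4\eta)$. For such values,
$$\gamma_1\partial_1^2F\ge\gamma_1q(1-q)x_1^2\ge c\eta^{-2}.$$
Since $F$ is convex, the claim follows from (3). The expected penalty thus exceeds the optimism by a factor of order at least $\eta^{-1/2}$.

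## 4 Conclusion

Under adaptive designs, PCIC is uniformly asymptotically unbiased exactly for asymptotically Gaussian models. For other correctly specified models, accurate bias correction requires the order of the observations. FPCIC uses this order to attain bias $O(n^{-2})$.

FPCIC needs about $\log_2n$ posterior simulations, and its leading term $\widehat L$ omits the first fraction $\delta$ of the sample. Our results assume inverse probability weights that are bounded. We have not studied finite-sample performance numerically, and we do not know whether the logarithm in Theorem 2.2 is necessary.

## References

- Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Proc. 2nd Int. Symp. Information Theory*, 267–281.
- Aubert, J., Lehéricy, L. and Reynaud-Bouret, P. (2024). General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582.
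- Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. *Biometrika* 104, 845–861.
- Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.
- Bibaut, A., Kallus, N., Dimakopoulou, M., Chambaz, A. and van der Laan, M. (2021). Risk minimization from adaptively collected data. *NeurIPS* 34.
- Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.
- Dawid, A. P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. A* 147, 278–292.
- Farquhar, S., Gal, Y. and Rainforth, T. (2021). On statistical bias in active learning: how and when to fix it. *ICLR*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.
- Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *J. Mach. Learn. Res.* 19(51), 1–49.
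- Goodman, V. (1973). A Liouville theorem for abstract Wiener spaces. *Amer. J. Math.* 95, 215–220.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118(15).
- Hjorth, U. (1982). Model selection and forward validation. *Scand. J. Statist.* 9, 95–105.
- Iba, Y. and Yano, K. (2021). Posterior covariance information criterion for weighted inference. arXiv:2106.13694.
- Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for general loss functions. arXiv:2206.05887.
- Kanamori, T. and Shimodaira, H. (2003). Active learning algorithm using the maximum weighted log-likelihood estimator. *J. Statist. Plann. Inference* 116, 149–162.
- Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90, 227–244.
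- Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku* 153, 12–18.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.* 11, 3571–3594.
- Watanabe, S. (2018). *Mathematical Theory of Bayesian Statistics*. CRC Press.
- Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS* 33.
- Zhang, K. W., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS* 34.

## Appendix A Conditions for the theorems

**Conditions.** The criteria are invariant under reparametrisation, so we may work in the coordinates of a resolution of singularities.

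**(C1)** $\Theta$ is a finite disjoint union of compact cubes in $\mathbb R^d$, $h>0$, and $\ell_0\in L^2(Q)$. For some function $a$,
$$f(o,\theta)=\sqrt{K(\theta)}\,a(o,\theta),\qquad Qa(\cdot,\theta)=-\sqrt{K(\theta)}.$$

**(C2)** There is a function $\omega\ge1$, with $Q\exp(c\omega)<\infty$ for some $c>0$, such that $a(o,\cdot)$ is bounded by $\omega(o)$ and is $\omega(o)$-Lipschitz on each cube.

**(C3)** We have $\pi(\Theta_n)>0$ and $\pi(nK\le r^2)\le C(1+r)^C\pi(\Theta_n)$ for all $n$ and $r\ge0$. There are $\lambda>0$ and a probability measure $\rho$ such that, for every continuous compactly supported $\varphi$ on $[0,\infty)\times\Theta$,
$$\frac1{\pi(\Theta_n)}\int\varphi\big(\sqrt{nK(\theta)},\theta\big)\,\pi(d\theta)\longrightarrow\iint\varphi(r,\theta)\,2\lambda r^{2\lambda-1}\,dr\,\rho(d\theta).$$

Let $\mathcal U$ be the support of $\rho$. By (C3), $K=0$ on $\mathcal U$, so $Qa=0$ there. Let $\nu$ be the probability measure proportional to $r^{2\lambda-1}\exp(-r^2)\,dr\,\rho(d\theta)$. The limit in Section 2 is $v=r\,a(\cdot,\theta)$ with $(r,\theta)\sim\nu$.

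**Discussions on conditions.** Conditions (C1) and (C3) are the standard form and the state density asymptotics of analytic models with relatively finite variance (Watanabe, 2009, 2018). We take these conclusions as hypotheses. Condition (C2) allows normal outcomes. No convergence of the design or of the empirical process is assumed. In Section 3, each half-axis is a cube on which $K=\theta^2/2$ and $a=\sqrt2(\pm y-\theta/2)$ for the relevant treatment, with $a=0$ for the other. The conditions then hold with $\lambda=1/2$.

Under correct specification, $Q[\exp f-1-f]=K$. Dividing by $K$ and approaching $\mathcal U$ gives $Qa^2=2$ on $\mathcal U$. Hence $Qv^2=2r^2$ has the $\chi^2_{2\lambda}$ law. Suppose $v$ is Gaussian, with principal variances $s_k$ and mean coordinates $u_k$. The logarithmic derivative of the Laplace transform of $Qv^2$ gives
$$\sum_k\left\{\frac{s_k}{1+2xs_k}+\frac{u_k^2}{(1+2xs_k)^2}\right\}=\frac{2\lambda}{1+2x}.$$
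Comparing poles shows that exactly $2\lambda$ of the $s_k$ equal 1 and the rest vanish. All $u_k$ then vanish. This proves the characterisation in the Example of Section 2.

## Appendix B Expansions that are uniform over designs

We adapt the functional cumulant expansion of Watanabe (2018) to martingales. Constants $C$ do not depend on $n$ or the design, and $\|\cdot\|$ is the supremum norm. A random variable is $\bar O(c_n)$ if every absolute moment of its ratio to $c_n$ is bounded. It is $\bar o(1)$ if every absolute moment tends to zero. Both notations are uniform over designs and indices.

Put $R=\sqrt{nK(\theta)}$, $f_i=f(O_i,\cdot)$, $m_t=p_t-\ell_0$ and $Q_n\varphi=n^{-1}\sum_iw_i\varphi(O_i)$. For a block $I$ of consecutive indices, let
$$\xi_I=|I|^{-1/2}\sum_{i\in I}\{w_ia(O_i,\cdot)-Qa\},$$
and write $\xi_n$ when $I=\{1,\dots,n\}$. By (C1),
$$\sum_{i\in I}w_if_i=-\frac{|I|}nR^2+\sqrt{\frac{|I|}n}\,R\,\xi_I.\tag{4}$$

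**Lemma B.1.** *Let $\varphi(o,\cdot)$ be a function on $\Theta$ or $\Theta^2$ whose supremum norm and Lipschitz constant are bounded by a polynomial in $\omega(o)$. For $k=1,2$, the Hölder-$1/2$ norm of*
$$|I|^{-1/2}\sum_{i\in I}\big\{w_i^k\varphi(O_i,\cdot)-\mathbb E[w_i^k\varphi(O_i,\cdot)\mid\mathcal F_{i-1}]\big\}$$
*is $\bar O(1)$. In particular, the $\xi_I$ are uniformly tight in $C(\Theta)$.*

*Proof.* The weights are at most $1/\eta$, and the conditional law of $O_i$ is bounded above by $Q$. Burkholder's inequality bounds the $L^p$ norm of a value by $C_p$, and that of an increment by $C_p$ times the distance. Apply Kolmogorov's continuity criterion with large $p$. ∎

Let $\langle\cdot\rangle_{n,\tau,z}$ be expectation under the measure proportional to $\exp(-\tau R^2+Rz)\,\pi$. Let $\langle\cdot\rangle_z$ be expectation under the measure proportional to $\exp\{rz(\theta)\}\,\nu$.

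**Lemma B.2.** *For $\tau\in[\delta,1]$, both $\langle R^p\rangle_{n,\tau,z}$ and $\langle r^p\rangle_z$ are at most $C_p(1+\|z\|)^p$.*

*Proof.* Put $\zeta=1+\|z\|$. The normalising constant is at least $\pi(\Theta_n)\exp(-\zeta)$. For $R\ge4\zeta/\delta$, we have $-\tau R^2+Rz+\zeta\le-\delta R^2/2$. This region contributes at most $\pi(\Theta_n)^{-1}\int R^p\exp(-\delta R^2/2)\,d\pi$, which is bounded by (C3). The complement contributes at most $(4\zeta/\delta)^p$. The proof for $\nu$ is the same. ∎

Take the quasi-posterior at a time $t\ge\delta n$ and tilt it by
$$\exp\Big\{\alpha\sum_{t<i\le s}w_if_i+\beta f(o,\cdot)\Big\},\qquad t\le s\le n,\quad\alpha\in[0,1],\quad|\beta|\le1/\eta.$$
By (4), the result is covered by Lemma B.2, with $\|z\|\le\|\xi_{(0,t]}\|+\|\xi_{(t,s]}\|+\omega(o)/\eta$. Therefore, if $|U_l|\le c_l(R+R^2)$, the joint cumulant under this measure satisfies
$$|\kappa(U_1,\dots,U_k)|\le c_1\cdots c_k\,\omega(o)^{2k}\,\bar O(1),\tag{5}$$
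where the last factor does not depend on $\alpha$, $\beta$ or $o$. The factor $\omega(o)^{2k}$ can be omitted when $\beta=0$. Differentiating a cumulant in a tilting parameter adds the tilting function as a further argument. In particular, Taylor's formula in $\beta$ gives
$$m_n(o)=n^{-1/2}\mathrm E_n[Ra(o,\theta)]+(2n)^{-1}\mathrm V_n[Ra(o,\theta)]+n^{-3/2}\omega(o)^9\bar O(1).\tag{6}$$

Let $\mathcal S$ be the class of infinitely Fréchet differentiable functions on $C(\mathcal U)$ that grow at most polynomially, together with each derivative. By Lemma B.2, it contains
$$F(z)=\log\int\exp\{rz(\theta)\}\,d\nu,\qquad\text{with}\quad DF(z)[y]=\langle ry(\theta)\rangle_z.$$
For a centred continuous Gaussian field $Z$ on $\mathcal U$ with covariance $\Gamma$, define
$$\mathcal A_\Gamma S(z)=\mathbb E\,D^2S(z)[Z,Z].$$
These operators preserve $\mathcal S$, commute, and are additive in $\Gamma$. All kernels below have continuous Gaussian fields by (C2). With two independent draws in the double bracket,
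$$\mathcal A_\Gamma F(z)=\langle r^2\Gamma(\theta,\theta)\rangle_z-\langle\langle rr'\Gamma(\theta,\theta')\rangle\rangle_z.\tag{7}$$
Put $\Gamma_n(\theta,\theta')=n^{-1}\sum_iQ[a(\cdot,\theta)a(\cdot,\theta')/e_i]$. Functions on $\Theta$ are restricted to $\mathcal U$ where necessary.

**Lemma B.3.** *We have*
$$n(G_n-T_n)=n(Q_n-Q)\ell_0+DF(\xi_n)[\xi_n]+\bar o(1),$$
$$n(\mathrm{PCIC}-T_n)=\mathcal A_{\Gamma_n}F(\xi_n)+\bar o(1),\qquad\mathrm{LOOCV}-\mathrm{PCIC}=\bar O(n^{-3/2}).$$
*Also, $\mathrm E_n[Ry_n]=DF(\xi_n)[y]+\bar o(1)$ whenever $y_n\to y$ in $C(\Theta)$.*

*Proof.* We have $G_n-T_n=(Q_n-Q)(\ell_0+m_n)$. Apply $n(Q_n-Q)$ to (6). The first term gives $\mathrm E_n[R\xi_n]$. The second is $\bar O(n^{-1/2})$, by Lemma B.1 for $\varphi=a(o,\theta)a(o,\theta')$. The third is also $\bar O(n^{-1/2})$.

Next, $n(\mathrm{PCIC}-T_n)$ is the expression (7) computed under $\langle\cdot\rangle_{n,1,\xi_n}$, with kernel $n^{-1}\sum_iw_i^2a(O_i,\theta)a(O_i,\theta')$. By (1) and Lemma B.1, this kernel is uniformly within $\bar O(n^{-1/2})$ of $\Gamma_n$.

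If $z_n\to z$ in $C(\Theta)$, then (C3) shows that the law of $(R,\theta)$ under $\langle\cdot\rangle_{n,1,z_n}$ converges weakly, and with all moments of $R$, to that of $(r,\theta)$ under $\langle\cdot\rangle_z$. The expressions in question therefore converge uniformly on compact sets of $(z,y,\Gamma)$. The $\xi_n$ are uniformly tight, and the $\Gamma_n$ lie in a fixed compact set. The errors thus tend to zero in probability, uniformly over designs. Lemmas B.1 and B.2 upgrade this to $\bar o(1)$.

Finally, put $k_i(\beta)=\log\mathrm E_n\exp(\beta f_i)$. Then
$$\mathrm{LOOCV}-T_n=\frac1n\sum_iw_i\{k_i(1)-k_i(1-w_i)+k_i(-w_i)\}.$$
By Taylor's formula and (5), the braces equal $w_ik_i''(0)+\bar O(n^{-3/2})$. ∎

## Appendix C A characterisation of the Gaussian limit

Let $Z,Z'$ be independent centred Gaussian fields with covariance $\Gamma$. For $S,S'\in\mathcal S$, the Stein identity reads
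$$\mathbb E\big[S'(Z)\{DS(Z)[Z]-\mathcal A_\Gamma S(Z)\}\big]=\mathbb E\big[DS(Z)[Z']\,DS'(Z)[Z']\big].\tag{8}$$
To verify it, note that $\mathbb E\,S'(Z)DS(Z)[Z']$ is invariant under rotations of the pair $(Z,Z')$, and differentiate in the angle. Taking $S'=1$ shows that $P_\sigma S(z)=\mathbb ES(z+\sqrt\sigma Z)$ satisfies the heat equation $\partial_\sigma P_\sigma S=\frac12P_\sigma\mathcal A_\Gamma S$.

Let $\mathcal E$ be the set of probability vectors with entries at least $\eta$, and let $u$ be the uniform vector. For $e\in\mathcal E$, put
$$\Gamma^e=\sum_j\Gamma^{(j)}/e(j),\qquad\Gamma^{(j)}(\theta,\theta')=Q[1\{J=j\}\,a(\cdot,\theta)a(\cdot,\theta')].$$
Write $Z^e$, $\mathcal A^e$ and $P^e_\sigma$ for the associated field and operators. If a long block $I$ uses the constant propensity $e$, then $\xi_I\Rightarrow Z^e$ in $C(\mathcal U)$, by the central limit theorem and Lemma B.1.

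For $g\in L^2(Q)$, put
$$\hat g(\theta)=Q[g\,a(\cdot,\theta)],\qquad M_g(z)=DF(z)[\hat g]=\langle Q[gv]\rangle_z.$$
For every $e$, the Cameron–Martin space of $Z^e$ is the set $\{\hat g:g\in L^2(Q)\}$. The support of a centred Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998). Hence all $Z^e$ have the same support, a closed subspace $\mathbb B$ of $C(\mathcal U)$.

**Lemma C.1.** *If $v$ is not Gaussian, there are $\theta_*\in\mathcal U$, $\sigma\in(0,1/3)$ and $e^1,\dots,e^4\in\mathcal E$ such that, for $g=a(\cdot,\theta_*)$,*
$$(P_\sigma^{e^1}-P_\sigma^{e^2})(P_\sigma^{e^3}-P_\sigma^{e^4})M_g\tag{9}$$
*does not vanish identically on $\mathbb B$.*

*Proof.* Suppose that (9) always vanishes on $\mathbb B$. By linearity, it does so for every $g$ in the span of $\{a(\cdot,\theta):\theta\in\mathcal U\}$. Expand it to order $\sigma^2$ using the heat equation. The lower order terms cancel, leaving
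$$(\mathcal A^{e^1}-\mathcal A^{e^2})(\mathcal A^{e^3}-\mathcal A^{e^4})M_g=0\quad\text{on }\mathbb B.$$

The vectors $(1/e(j)-1/e'(j))_{j\le H}$ with $e,e'\in\mathcal E$ span $\mathbb R^H$. Indeed, if $\sum_jc_j/e(j)$ is constant on $\mathcal E$, then $c_j/e(j)^2$ is independent of $j$ at every interior point, which forces $c=0$. Hence $\mathcal A^u$ is a linear combination of differences $\mathcal A^e-\mathcal A^{e'}$, and $(\mathcal A^u)^2M_g=0$ on $\mathbb B$.

We finish with a Liouville argument (cf. Goodman, 1973). Since $Z^u\in\mathbb B$ almost surely, the heat equation gives
$$P^u_\sigma M_g=M_g+\tfrac\sigma2\mathcal A^uM_g\quad\text{on }\mathbb B,\text{ for all }\sigma>0.$$
By Lemma B.2, $|M_g(z)|\le C(1+\|z\|)$, so the left side is $O(\sqrt\sigma)$ as $\sigma\to\infty$. Thus $\mathcal A^uM_g=0$ and $P_\sigma^uM_g=M_g$ on $\mathbb B$.

By the Cameron–Martin formula, for a centred normal variable $N$ with variance $c^2$, determined by $\hat g$ and $Z^u$,
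$$M_g(s\hat g)=\mathbb E\left[M_g(\sqrt\sigma Z^u)\exp\Big\{\frac{sN}{\sqrt\sigma}-\frac{s^2c^2}{2\sigma}\Big\}\right].$$
For fixed $s$, the second derivative of the exponential in $s$ has $L^2$ norm $O(\sigma^{-1})$. The first factor has $L^2$ norm $O(\sqrt\sigma)$. Letting $\sigma\to\infty$ shows that $s\mapsto M_g(s\hat g)$ is affine.

This function is the derivative of the cumulant generating function of $Q[gv]$ under $\nu$. Hence $Q[gv]$ is normal for every $g$ in the span. Since $v$ takes values in the closure of that span, $v$ is Gaussian, a contradiction. ∎

## Appendix D Proof of Theorem 2.1

By (1) and Lemma B.3, uniformly over designs,
$$n\mathbb E[G_n-\mathrm{PCIC}]=\mathbb E\big[DF(\xi_n)[\xi_n]-\mathcal A_{\Gamma_n}F(\xi_n)\big]+o(1).\tag{10}$$
The same holds for LOOCV. The right side is bounded, which gives the upper bound in (ii).

**The first step: the Gaussian case.** Suppose $v$ is Gaussian. Its orthonormal expansion converges in $L^2(\nu\otimes Q)$. Along a subsequence, it therefore converges in $L^2(\nu)$ for $Q$-almost every $o$. Thus $v(o)$ is a Gaussian process indexed by a set of full $Q$-measure. Let $\bar v$ and $c$ be its mean and covariance. Since $Qv=0$, we have $Q\bar v=0$ and $Qc(o,\cdot)=0$.

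On $\mathcal U$, we have $r\xi_n(\theta)=n^{-1/2}\sum_iw_iv(O_i)$. Tilting by this linear functional shifts the mean and preserves the covariance. The integrand in (10) therefore equals
$$\frac1{\sqrt n}\sum_iw_i\bar v(O_i)+\frac1n\sum_{i,l}w_iw_l\,c(O_i,O_l)-\frac1n\sum_iQ[c(o,o)/e_i].$$
By (1), the first sum and the off-diagonal terms have mean zero. The diagonal terms cancel the last sum in expectation. This proves (i).

**The second step: the bias of a two-stage design.** Let $\psi:C(\mathcal U)\to[0,1]$ be continuous. Use the propensity $u$ for the first $n-\lfloor\sigma n\rfloor$ units, and let $W_n$ be their contribution to $\xi_n$. For the remaining units, use $e$ with probability $\psi(W_n)$ and $e'$ otherwise. Then $W_n\Rightarrow W=\sqrt{1-\sigma}Z^u$. Put
$$\mathcal LS(z)=DS(z)[z]-(1-\sigma)\mathcal A^uS(z).$$

Given $W=z$ and the choice $e$, the limiting integrand in (10) has expectation
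$$\mathbb E\Big[DF(z+\sqrt\sigma Z^e)[z+\sqrt\sigma Z^e]-\{(1-\sigma)\mathcal A^u+\sigma\mathcal A^e\}F(z+\sqrt\sigma Z^e)\Big]=\mathcal LP^e_\sigma F(z).$$
Here we applied (8) to $\sqrt\sigma Z^e$. Also $\mathbb E\,\mathcal LS(W)=0$ for all $S\in\mathcal S$, again by (8). Uniform integrability now gives
$$n\mathbb E[G_n-\mathrm{PCIC}]\longrightarrow\mathbb E[\psi(W)\,\mathcal LS(W)],\qquad S=(P^e_\sigma-P^{e'}_\sigma)F.\tag{11}$$

**The third step: choosing the design.** Suppose $v$ is not Gaussian. Take $\sigma$, $g$ and $(e,e')=(e^3,e^4)$ from Lemma C.1. Then
$$DS(\cdot)[\hat g]=(P_\sigma^e-P_\sigma^{e'})M_g$$
is not identically zero on $\mathbb B$, since otherwise (9) would vanish there. Let $W'$ be an independent copy of $W$. The pair $(W,W')$ has support $\mathbb B^2$, so (8) gives
$$\mathbb E[S(W)\,\mathcal LS(W)]=\mathbb E\big[(DS(W)[W'])^2\big]>0.$$
Thus $\mathcal LS(W)$ has mean zero and is not almost surely zero. The choice $\psi=\min\{1,\max(0,\mathcal LS)\}$ makes (11) positive, and $1-\psi$ gives the opposite limit. ∎

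## Appendix E Proof of Theorem 2.2

The idea is to eliminate the unknown criterion by changing the design in two different batches, under two nearby true distributions.

Take $\theta_*,g,\sigma,e^1,\dots,e^4$ from Lemma C.1, and denote the function (9) by $S$. We may replace $B_n$ by $\max(B_n,B_*)$ for a large constant $B_*\ge3$, since this changes only the constant in the theorem. Put $\mu_n=c_0/\sqrt{\log B_n}$, where $c_0\in(0,1]$ is chosen below.

By (C3), $\theta_*$ is a limit of points at which $K>0$. Since $K$ is continuous, there are $\theta_n\to\theta_*$ with $nK(\theta_n)=\mu_n^2$. Use the labels $0$ and $1$ for the true parameters $\theta_0$ and $\theta_n$, so that $Q^0=Q$ and $dQ^1=\exp\{f(\cdot,\theta_n)\}\,dQ$. Put
$$\varphi_k=n(\mathrm{IC}-G_n^k),\qquad k=0,1.$$
Let $s_n$ be $n$ times the supremum in the theorem, restricted to three-stage designs.

**The first step: change of measure.** For $y=f(O_i,\theta_n)$, correct specification gives $\mathbb E_0[\exp y\mid\mathcal F_{i-1}]=1$. Moreover, $|y|\le\mu_n\omega(O_i)/\sqrt n$, and for $|p|\ge1$,
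$$\exp(py)-1-p(\exp y-1)\le p^2y^2\exp|py|.$$
By (C2), for large $n$, the likelihood ratio $\Lambda$ of any set of units satisfies
$$\mathbb E_0\Lambda^p\le\exp(Cp^2\mu_n^2),\qquad1\le|p|\le n^{1/4}.\tag{12}$$
Thus bounds of the form $\bar O$ and $\bar o$ remain valid when some or all units follow $\theta_n$.

Let $\mathbb P$ be the law under either true parameter. Let $\mathbb P'$ switch some units to the other parameter, and let $\Lambda'=d\mathbb P'/d\mathbb P$. Take $p=2+4\log B_n$. By (12), a sufficiently small $c_0$ ensures $\mathbb E_{\mathbb P}\Lambda'^p\le B_n$. Hence
$$\mathbb E_{\mathbb P}[\Lambda'^2;\ \Lambda'>3]\le3^{2-p}B_n\le B_n^{-3}.$$
For any random variable $A$, the Cauchy–Schwarz inequality now gives
$$\mathbb E_{\mathbb P'}|A|\le3\,\mathbb E_{\mathbb P}|A|+B_n^{-3/2}\|A\|_{L^2(\mathbb P)}.\tag{13}$$

**The second step: small bias forces small differences.** Divide the data, including the propensities, into consecutive batches $D_1,D_2,D_3$. The last two have size $\lfloor\sigma n\rfloor$, and $D_1$ uses the propensity $u$. Define two commuting operations on functions of the batches.

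- $\Delta_0$ integrates out $D_3$ under $\theta_0$ with propensity $e^1$, and subtracts the same integral with $e^2$.
- $\Delta_1$ integrates out $D_2$ under $\theta_n$ with propensity $e^3$, and subtracts the same integral with $e^4$.

Fix any constant propensity for the second batch. Consider the design that uses $e^1$ in the last batch if $\Delta_0\varphi_0>0$ and $e^2$ otherwise, and the design that makes the opposite choice. Their values of $\mathbb E_0\varphi_0$ differ by $\mathbb E_0|\Delta_0\varphi_0|$, which is therefore at most $2s_n$.

Since IC is symmetric, $\varphi_1$ is unchanged when $D_2$ and $D_3$ are exchanged. We may therefore run $D_2$ last and repeat the argument under $\theta_n$. Thus, for any constant propensity in the remaining batch,
$$\mathbb E_k|\Delta_k\varphi_k|\le2s_n,\qquad k=0,1.\tag{14}$$

We also need second moments. We have
$$\exp f(\cdot,\theta_n)-1=\frac{\mu_n}{\sqrt n}\Big\{a(\cdot,\theta_n)+O\big(n^{-1/2}\omega^2\exp(\omega/\sqrt n)\big)\Big\}.$$
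Together with (6) and the last assertion of Lemma B.3, this gives
$$n(Q^1-Q)m_n=\mu_n\{M_g(\xi_n)+\bar o(1)\}.\tag{15}$$
Now
$$\varphi_k=b_n-n(Q_n-Q^k)\ell_0-n(Q_n-Q^k)m_n.$$
By (1), $\Delta_k$ annihilates the middle term. The last term is $\bar O(1)$ by Lemma B.3 and (15). Hence $\|\Delta_k\varphi_k\|_{L^2(\mathbb P_k)}\le CB_n$.

Apply (13) to $\Delta_0\varphi_0$, switching $D_2$ to $\theta_n$. Apply it also to $\Delta_1\varphi_1$, switching $D_1$ and $D_3$ to $\theta_0$. Each application is made for two propensities. With (14), we obtain
$$\mathbb E_0\big|\Delta_0\Delta_1(\varphi_1-\varphi_0)\big|\le24s_n+CB_n^{-1/2},\tag{16}$$
where the expectation is over $D_1$.

**The third step: evaluating the double difference.** The criterion cancels from $\varphi_1-\varphi_0$, which equals a constant plus the left side of (15). Along any subsequence with $\mu_n\to\mu\in[0,1]$, the three batches make independent contributions to $\xi_n$, with the following limits in $C(\mathcal U)$.

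- The first converges to $W=\sqrt{1-2\sigma}\,Z^u$.
- The second, under $\theta_n$ with propensity $e$, converges to $\sqrt\sigma Z^e+\sigma\mu\hat g$.
- The third, under $\theta_0$ with propensity $e$, converges to $\sqrt\sigma Z^e$.

For the second limit, use the Lindeberg theorem and $\sqrt n(Q^1-Q)a\to\mu\hat g$. Tightness follows from Lemma B.1 and (12). Uniform integrability gives
$$\mu_n^{-1}\,\mathbb E_0\big|\Delta_0\Delta_1(\varphi_1-\varphi_0)\big|\longrightarrow\mathbb E|S(W+\sigma\mu\hat g)|.$$

The variable $W+\sigma\mu\hat g$ has support $\mathbb B$, on which the continuous function $S$ is not identically zero. The limit is thus positive and continuous in $\mu$, so it has a positive minimum on $[0,1]$. By (16), for all large $n$,
$$c_1\mu_n\le24s_n+CB_n^{-1/2},$$
where $c_1>0$ and $C$ do not depend on $B_*$. Choose $B_*$ so that the last term is at most $c_1\mu_n/2$. Then $s_n\ge c_1\mu_n/48$, as required. ∎

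## Appendix F Proof of Theorem 2.3

**The first step: exact unbiasedness.** The function $p_t$ and the covariance $\mathrm{Cov}_t$ are $\mathcal F_t$-measurable. For distinct $i,l>t$, apply (1) first to the later index and then to the earlier one. This gives
$$\mathbb E[\mathrm{FV}(t,s)\mid\mathcal F_t]=G_t-(n-t-1)\,\mathrm V_t[Q\ell(\cdot,\theta)].\tag{17}$$
The right side does not depend on $s$. The expectation of (2), stopped at level $k$, therefore telescopes to $\mathbb E\,\mathrm{FV}(t_k,t_k)$. At $k=k_*$ this equals $\mathbb EG_{n-1}$, proving (i).

**The second step: geometric decay of the levels.** Put $t=t_{k-1}$, $s=t_k$ and $\varepsilon=n_k/n$, and let
$$U=\sum_{t<i\le s}w_if_i,\qquad U'=\sum_{i>s}w_if_i.$$
Both blocks have length at most $n_k$. By (4), $|U|$ and $|U'|$ are bounded by $\sqrt\varepsilon\,(R+R^2)\,\bar O(1)$.

Let a superscript $\alpha$ denote the quasi-posterior at time $t$ tilted by $\exp(\alpha U)$. Thus $\alpha=1$ gives the quasi-posterior at time $s$. Let a second superscript $\beta$ denote a further tilt by $\exp\{\beta f(o,\cdot)\}$. Taylor's formula gives
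$$\log\mathrm E^\alpha\exp f(o,\theta)=\mathrm E^\alpha f(o,\theta)+q^\alpha(o),\qquad q^\alpha(o)=\int_0^1(1-\beta)\,\mathrm V^{\alpha,\beta}[f(o,\theta)]\,d\beta.\tag{18}$$
Substitution into the definition of FV yields
$$\begin{aligned}n_k\{\mathrm{FV}(t,s)-\mathrm{FV}(s,s)\}={}&\big\{\mathrm E^1U'-\mathrm E^0U'-\mathrm{Cov}^0[U',U]\big\}+\big\{\mathrm V^1[U']-\mathrm V^0[U']\big\}\\&+\sum_{l>s}w_l\{q^1(O_l)-q^0(O_l)\}-\sum_{l>s}w_l^2\big\{\mathrm V^1[f_l]-\mathrm V^0[f_l]\big\}.\end{aligned}$$

The first two terms equal
$$\int_0^1(1-\alpha)\,\kappa^\alpha(U',U,U)\,d\alpha\quad\text{and}\quad\int_0^1\kappa^\alpha(U',U',U)\,d\alpha.$$
Each is $\bar O(\varepsilon^{3/2})$ by (5). Each summand on the second line is a bounded multiple of an integral of cumulants $\kappa(f_l,f_l,U)$, so it is $\bar O(\sqrt\varepsilon/n)$. Each sum has $\varepsilon n$ terms. Dividing by $n_k=\varepsilon n$ and using $n_k\le2^{1-k}n$, we obtain
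$$\mathrm{FV}(t_k,t_k)-\mathrm{FV}(t_{k-1},t_k)=\bar O(2^{-k/2}n^{-1}).$$

For the initial term, take $t=s=t_0$. Then
$$n_0\{\widehat L-\mathrm{FV}(t_0,t_0)\}=\mathrm E^0U'+\mathrm V^0[U']+\sum_{l>t_0}\big\{w_lq^0(O_l)-w_l^2\,\mathrm V^0[f_l]\big\}=\bar O(1).$$
Summing the levels by Minkowski's inequality proves (iii).

**The third step: changing the sample size.** Let $\delta n\le t<n$, and use (18) with $U=w_{t+1}f_{t+1}$. Then $G_t-G_{t+1}=\chi(1)-\chi(0)$, where
$$\chi(\alpha)=\mathrm E^\alpha[Qf]+Qq^\alpha.$$
We use the bounds
$$|Qf|\le C(R+R^2)/n,\qquad|f(o,\cdot)|\le\omega(o)R/\sqrt n.\tag{19}$$

The derivative $\chi''$ consists of $\kappa(Qf,U,U)$ and an integral of $\kappa(f(o,\cdot),f(o,\cdot),U,U)$. It is $\bar O(n^{-2})$ by (5).

The derivative $\chi'(0)$ consists of $\kappa(Qf,U)$ and an integral of $\kappa(f(o,\cdot),f(o,\cdot),U)$, under $\mathcal F_t$-measurable distributions. It is linear in $U$. By (1), conditional expectation given $\mathcal F_t$ replaces $U$ by $Qf$, after which both terms are $\bar O(n^{-2})$. Hence
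$$\mathbb E[G_t-G_{t+1}]=O(n^{-2}).$$
Also $\mathrm V_t[Q\ell]=\mathrm V_t[Qf]=\bar O(n^{-2})$. By (17),
$$\mathbb E[\mathrm{FV}(t_k,t_k)-G_n]=O(n_k/n^2),$$
which proves (ii).

Finally, suppose the model is correctly specified and the true parameter lies in $\Theta_n$. The bound (12) holds with $\mu_n$ replaced by 1, for every design, because the assignment probabilities cancel from the likelihood ratio. All $\bar O$ bounds therefore transfer by the Cauchy–Schwarz inequality. The density of the new measure $Q$ with respect to the original one differs from 1 by at most $n^{-1/2}\omega\exp(\omega/\sqrt n)$, so (19) remains valid. The preceding arguments then give (ii) and (iii) uniformly over $\Theta_n$. ∎
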